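\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\soft}{\mathrm{soft}}

\begin{document}

\title{\bf Mixed-Frequency Granger Causality Tests beyond Square-Root Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Granger causality tests in high-dimensional MIDAS projections, where the target is observed $T$ times and the predictors $m$ times as often. Tests based on the aggregated regressors cannot uniformly detect coefficients of order $T^{-1/2}$ once the dimension $p$ and the squared sparsity $s^2$ both grow faster than $T$. We show that the disaggregated data move this barrier, and we determine by how much. Let $p,s,m$ grow as powers of $T$, and let the high-frequency autocovariances beyond lag $M$ sum to $O(M^{-\varsigma})$. Root-$T$ detection is possible if $\min\{p,s^2,sT\}$ has smaller polynomial order than $T\vee mT/(s\wedge T)^{1/(2\varsigma)}$, and impossible if it has larger order. When $p\geq s^{2+\iota}$ for some $\iota>0$, we obtain the exact minimax rate for every decay profile. The upper bounds debias with an approximate inverse of a high-frequency HAC matrix and need no sparsity of the precision matrix. We assume a well-conditioned covariance matrix, more than four moments in every direction, and mixing. The low-frequency controls must predate the high-frequency window and be at most comparable in number to the high-frequency series; for the threshold, their number must also be below $T$ by a logarithmic factor. One contemporaneous low-frequency control can undo the gain.
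\end{abstract}

\section{Introduction}

Many economic targets are released monthly or quarterly, while their potential predictors, such as asset returns and measures of news coverage, are available daily. Mixed data sampling (MIDAS) regressions compress the recent history of each predictor into a few weighted averages. With many predictors the coefficients are then estimated by regularized least squares; see \cite{bgs22}. After the averages have been formed, the daily observations are not used again.

\smallskip

The definition of causality in \cite{granger} asks whether a series helps to predict the target given everything else that is known. \cite{bgs} implement it for MIDAS projections with a debiased sparse-group LASSO and a heteroskedasticity and autocorrelation consistent (HAC) variance estimator. With $T$ periods and $p$ regressors, their theory requires the regression vector and the relevant rows of the precision matrix to have $s=o(\sqrt T/\log p)$ non-zero entries. Conditions of this kind go back to \cite{zz} and \cite{vdg} and run through the later literature.\footnote{See \cite{chhw}, \cite{asw}, and \cite{hms} for time series. For independent data, \cite{bcnz} treat approximate sparsity, \cite{vo} heavy tails, and \cite{ckr} dense projections with $p<T$.} They are demanding at macroeconomic sample sizes. In the VIX application of \cite{bgs}, $\sqrt T/\log p$ is about $3.5$, while the sparse-group LASSO selects more than twenty series.

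\smallskip

For data sampled at one frequency, the square-root barrier cannot be avoided; see \cite{rszz} and \cite{cg17}. Its source is our ignorance of the covariance matrix of the regressors. It recedes when that matrix is known, see \cite{cg17} and \cite{jm}, and additional unlabeled observations help for the same reason, see \cite{cg20} and \cite{cz}. A mixed-frequency sample has no additional observations of the aggregated regressors. It does have $mT$ observations of the series from which they are built. We ask how much sparsity these observations can replace.\footnote{The question differs from that of \cite{ghm}, who show in fixed dimension that mixed-frequency tests can recover causal patterns hidden by aggregation. Here the hypothesis stays the same whether or not the disaggregated data are used.}

\smallskip

Our answer is a sharp threshold. Let $p$, $s$, and $m$ grow as powers of $T$, and let the high-frequency autocovariances beyond lag $M$ sum to $O(M^{-\varsigma})$. In the sense of polynomial orders, coefficients of size $T^{-1/2}$ can be detected below the surface
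\begin{equation}\label{eq:frontier}
\min\{p,s^2,sT\}=T\vee\frac{mT}{(s\wedge T)^{1/(2\varsigma)}}
\end{equation}
and cannot be detected above it. Thus, when $p$ is very large and $s\leq T$, the admissible sparsity rises from $\sqrt T$ to $\sqrt T\vee(mT)^{2\varsigma/(4\varsigma+1)}$. With no sparsity at all, the admissible dimension rises from $T$ to $T\vee mT^{1-1/(2\varsigma)}$. When $p\geq s^{2+\iota}$ for some $\iota>0$, we also obtain the minimax detection rate, logarithms included, for an arbitrary decay of autocovariances. No test based on the aggregated regressors alone can move the right side of \eqref{eq:frontier} beyond $T$.

\smallskip

These results concern a linear projection with a well-conditioned covariance matrix, more than four moments in every direction, and mixing data. Neither a linear conditional mean nor a sparse precision matrix is needed. The low-frequency controls, including lags of the target, must predate the high-frequency window, and we show that this condition cannot be dropped. Their number is at most of the order of the number of high-frequency series, and for \eqref{eq:frontier} also at most of order $T/\log^3(pT)$.

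\smallskip

The upper bounds give HAC estimation a second role. The covariance matrix of MIDAS regressors is a weighted sum of high-frequency autocovariances. We estimate it by truncating this sum, in the spirit of \cite{andrews} and of the realized kernels of \cite{bhls}, and we use an approximate inverse of the result to correct the \emph{bias}. The lower bounds start from the hidden-confounder construction of \cite{rszz} and \cite{cg17}, which we spread over high-frequency lags. The usual second-moment argument stops at $s\approx\sqrt p$, where the confounders become detectable. We get past this point by comparing two mixtures through the superadditivity of relative entropy.

\smallskip

Section~\ref{sec:inference} presents the model, the estimator, and the test. Section~\ref{sec:minimax} gives the lower bounds and the threshold, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

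\paragraph{Notation:} We write $[m]=\{1,\dots,m\}$, $|\cdot|_q$ for the $\ell_q$ norm of a vector, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $j$th coordinate vector is $e_j$, and $\vee$ and $\wedge$ denote the maximum and the minimum. The map $\soft(v,\lambda)$ replaces each $v_j$ by $\mathrm{sign}(v_j)(|v_j|-\lambda)_+$. Limits are taken as $T\to\infty$, and the law of the data and all dimensions other than $L$ may depend on $T$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on quantities declared to be fixed.

\section{Inference with a high-frequency bias correction}\label{sec:inference}

We first describe the model and the assumptions. We then construct the estimator and state its limit theory, from which the Granger causality test follows.

\subsection{Mixed-frequency projection model}

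Let $(X_i)_{i\in\Z}$ be a high-frequency process in $\R^K$, and let $X_{t,i}=X_{(t-1)m+i}$, $i\in[m]$, be its observations in period $t$. The MIDAS aggregates are
\[
f_t=\frac1{\sqrt m}\sum_{i=1}^m X_{t,i}\otimes w_i\in\R^{KL}.
\]
The known weights $w_i\in\R^L$ have first coordinate $1$ and satisfy $m^{-1}\sum_iw_iw_i^\top=I_L$ and $|w_i|_2\leq C_w$, with $L$ and $C_w$ fixed. Orthonormalized Legendre polynomials are the leading example. Let $z_t\in\R^{p_z}$ collect the other controls, such as an intercept, lags of the target, and aggregates from earlier periods. Put $x_t=(f_t^\top,z_t^\top)^\top\in\R^p$ and consider the projection
\[
y_t=x_t^\top\beta+u_t,\qquad \E[x_tu_t]=0,
\]
where $\beta$ has at most $s\in[p]$ non-zero entries. The choice $s=p$ imposes no restriction. The target $y_t$ may be realized at the end of period $t$ or later. We observe $\mathcal Z_t=(y_t,z_t,X_{t,1},\dots,X_{t,m})$ for $t\in[T]$. The group $G=[L]$ contains the coefficients of the first series.

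For a bandwidth $M\in[m]$, let $g_t=M^{-1/2}\sum_{i\leq M}X_{t,i}\otimes w_i$ aggregate the first $M$ observations of the period, and put
\[
\kappa=\frac Mm,\qquad N=\frac{mT}{M},\qquad \ell=\log(pT),\qquad \varepsilon=1\wedge\sqrt{\frac{s\ell}{T}}.
\]
The number $N$ will act as the sample size for the covariance matrix of $x_t$.

For a $\sigma$-algebra $\mathcal M$ and a random element $\xi$ of a metric space, let
\[
\tau(\mathcal M,\xi)=\Big\|\sup_\phi|\E(\phi(\xi)|\mathcal M)-\E\phi(\xi)|\Big\|_1,
\]
where $\phi$ ranges over $1$-Lipschitz functions. The $\tau$-mixing coefficient $\tau_k$ of a real stationary process $(V_t)$ is the supremum of $j^{-1}\tau(\sigma(V_t:t\leq0),(V_{t_1},\dots,V_{t_j}))$ over $j\geq1$ and $k\leq t_1<\dots<t_j$, for the $\ell_1$ distance. Fix $C_0\geq1$, $r>4$, and $a>(r-2)/(r-4)$.

\begin{assumption}[Data]\label{as:data}
The sequence $(\mathcal Z_t)_{t\in\Z}$ is stationary. Put $\zeta_t=(y_t,x_t^\top,g_t^\top)^\top$. For every $M\in[m]$ and all unit vectors $c,d$, we have $\|c^\top\zeta_t\|_r\leq C_0$, and the process $(c^\top\zeta_t)(d^\top\zeta_t)$ has $\tau_k\leq C_0k^{-a}$ for $k\geq1$.
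\end{assumption}

\begin{assumption}[Covariance]\label{as:cov}
The eigenvalues of $\Sigma=\E[x_tx_t^\top]$ lie in $[1/C_0,C_0]$.
\end{assumption}

\noindent The exponents in Assumption~\ref{as:data} are those that \cite{bgs} use for products of regressors, but we impose them in every direction. The upper bound in Assumption~\ref{as:cov} is customary in minimax theory and excludes strong factors.

Next, we describe the memory of the predictors by a profile $1=\rho_0\geq\rho_1\geq\dots\geq\rho_m=0$. The values at $0$ and $m$ are conventions.

\begin{assumption}[High-frequency memory]\label{as:memory}
The process $(X_i)$ is centered and fourth-order stationary, with $\Gamma_h=\E[X_0X_h^\top]$ and $\sum_{h\in\Z}\|\Gamma_h\|\leq C_0$. For $1\leq M<m$,
\[
\text{(i)}\ \sum_{|h|\geq M}\|\Gamma_h\|\leq C_0\rho_M,\qquad\quad
\text{(ii)}\ \big\|\E[(f_t-\sqrt\kappa g_t)z_t^\top]\big\|\leq C_0\rho_M .
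\]
(iii) For all unit vectors $c_0,\dots,c_3$, the fourth cumulants satisfy
\[
\sum_{h_1,h_2,h_3\in\Z}|\mathrm{cum}(c_0^\top X_0,c_1^\top X_{h_1},c_2^\top X_{h_2},c_3^\top X_{h_3})|\leq C_0.
\]
\end{assumption}

\noindent Conditions (i) and (iii) are familiar from \cite{andrews}. The vector $f_t-\sqrt\kappa g_t$ involves only observations made more than $M$ steps after the start of the period. Condition (ii) is therefore our formal version of the requirement that $z_t$ predates the period. This is the timing of nowcasting causality; see \cite{gh}.

The last condition permits sample splitting. Let $S_t$ be the vector of all pairwise products of coordinates of $\mathcal Z_t$. Put $k_T=\lceil T/\ell^4\rceil$, and let $\bar\tau=\tau(\sigma(\mathcal Z_t:t\leq0),(S_{k_T},\dots,S_{k_T+T}))$ for the distance $1\wedge(pmT)^2|\xi-\xi'|_\infty$.

\begin{assumption}[Long-range decoupling]\label{as:decouple}
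We have $\ell^5\leq T$ and $\bar\tau\leq C_0\ell^{-3}$.
\end{assumption}

\noindent This is a joint condition on all series, but only at a distance of nearly $T$ periods. Suppose that $p$ and $m$ are polynomial in $T$. The coefficient $\bar\tau$ is at most the $\beta$-mixing coefficient of $(\mathcal Z_t)$ at lag $k_T$, so any polynomial $\beta$-mixing rate that is uniform in the dimensions suffices. It also suffices that replacing the innovations before period $1$ by independent copies changes each entry of $S_t$ by a geometrically small amount in $L_1$. This covers stable autoregressions that are not $\beta$-mixing. Our assumptions and those of \cite{bgs} are not nested.

\subsection{Approximate inverse of the high-frequency HAC matrix}

Delete from $x_tx_t^\top$ the products of observations that are far apart in high-frequency time:
\[
Q_t=\begin{pmatrix}
\displaystyle\frac1m\sum_{i,i'\in[m]:\,|i-i'|<M}(X_{t,i}\otimes w_i)(X_{t,i'}\otimes w_{i'})^\top&\sqrt\kappa\,g_tz_t^\top\\[3mm]
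\sqrt\kappa\,z_tg_t^\top&z_tz_t^\top
\end{pmatrix},\qquad H=\E Q_t .
\]
For $M=m$ we have $Q_t=x_tx_t^\top$. A smaller $M$ reduces the variance of the high-frequency blocks to order $M/m$, at the price of a bias of order $\rho_M$.

The estimator uses fresh data at each of its steps. Put
\[
\eta=\frac1{2C_0},\qquad J=\lceil8C_0^2\log T\rceil,\qquad n_k=\Big\lfloor\frac{T}{8k^2}\Big\rfloor,\qquad B=2\lceil8\ell\rceil+1.
\]
Cut the beginning of the sample into $2J$ consecutive \emph{segments} of lengths $n_J,\dots,n_1,n_1,\dots,n_J$. They occupy fewer than $0.42T$ periods. Cut each segment into $2B$ consecutive blocks of equal, maximal length, and retain the even-numbered ones. For a vector sequence $v_t$, let $\med_k(v_t)$ be the coordinatewise median of its $B$ averages over the retained blocks of segment $k$. The last $n=\lfloor T/2\rfloor$ periods form the \emph{test block} $\mathcal T$. Let $C_1$ be the constant in \eqref{eq:med} below, which depends only on $C_0,C_w,L,r,a$.

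The initial estimator is $\hat\beta=\hat\beta^{(J)}$, where $\hat\beta^{(0)}=0$ and, for $k\in[J]$,
\begin{equation}\label{eq:initial}
\begin{aligned}
\hat\beta^{(k)}&=\soft\Big(\hat\beta^{(k-1)}+\eta\,\med_k\big(x_t(y_t-x_t^\top\hat\beta^{(k-1)})\big),\,2\lambda_k\Big),\\
\lambda_k&=C_1\big(1+|\hat\beta^{(k-1)}|_2\big)\sqrt{\ell/n_{J+1-k}}.
\end{aligned}
\end{equation}
For $c\in\R^p$, let $c_z$ be its last $p_z$ coordinates and put $\nu(c)=\sqrt\kappa|c|_2+|c_z|_2$. For each $j\in G$, start from $q_0=e_j$ and compute, for $k\in[J]$,
\begin{equation}\label{eq:neumann}
q_k=\soft\big(q_{k-1}-\eta\,\med_{J+k}(Q_tq_{k-1}),\,2\lambda_k'\big),\qquad
\lambda_k'=C_1\nu(q_{k-1})\sqrt{\ell/n_k}.
\end{equation}
Put $\hat\Theta_j=\eta\sum_{k=0}^{J-1}q_k$, which mimics the Neumann series for $H^{-1}e_j$. We call this the \emph{thresholded} version. In the \emph{linear} version, the median in \eqref{eq:neumann} is replaced by the mean of the same $B$ averages and the thresholding is omitted.\footnote{The building blocks are known. See \cite{ddd} for iterative soft thresholding, \cite{lo} for medians of block means with mixing data, and \cite{abh} for Neumann series with independent factors.}

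Let $\hat\Theta_G$ be the $L\times p$ matrix with rows $\hat\Theta_j^\top$. The debiased estimator is
\[
\check\beta_G=\hat\beta_G+\bar V,\qquad \bar V=\frac1n\sum_{t\in\mathcal T}V_t,\qquad V_t=\hat\Theta_Gx_t(y_t-x_t^\top\hat\beta).
\]
We estimate its variance as in \cite{nw}, with any integer bandwidth $b_T\to\infty$ such that $b_T/T\to0$:
\[
\hat\Xi_G=\frac1n\sum_{t,t'\in\mathcal T}\Big(1-\frac{|t-t'|}{b_T}\Big)_+(V_t-\bar V)(V_{t'}-\bar V)^\top .
\]

\subsection{Debiased central limit theorem}

Let $\Omega(b)$ be the long-run variance matrix of $x_t(y_t-x_t^\top b)$. The next condition is needed only for studentization.

\begin{assumption}[Long-run variance]\label{as:lrv}
Either (i) $s\ell=o(T)$ and $\Omega(\beta)\succeq I/C_0$; or (ii) $\Omega(b)\succeq I/C_0$ for all $b\in\R^p$.
\end{assumption}

\noindent Case (ii) allows dense coefficients. It holds, for instance, if $y_t$ contains an additive i.i.d.\ shock of variance at least $1/C_0$ that is independent of the regressor process and of the rest of the target.

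\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:data}--\ref{as:decouple} hold and let $\rho_M\leq1/(4C_0^2)$. For the linear version, suppose also that $(p/N+p_z/T)\log^2T\to0$. Put
\[
\delta_T=\begin{cases}\varepsilon\big(\rho_M+\sqrt{s\ell/N}\big)&\text{for the thresholded version,}\\[1mm]
\varepsilon\big(\rho_M+N^{-1/2}\big)&\text{for the linear version.}\end{cases}
\]
Then $|\check\beta_G-\beta_G|_2=O_P(T^{-1/2}+\delta_T)$. If moreover $\sqrt T\delta_T\to0$ and Assumption~\ref{as:lrv} holds, then $\hat\Xi_G=O_P(1)$ and
\[
\sqrt n\,\hat\Xi_G^{-1/2}(\check\beta_G-\beta_G)\xrightarrow{d}N(0,I_L).
\]
\end{theorem}

The conclusions hold along every sequence of laws that satisfies the assumptions, and hence uniformly. For $M=m$ and $s\ell\leq T$, the thresholded version has the familiar remainder $s\ell/T$. A smaller bandwidth multiplies it by $\sqrt{M/m}$. The truncation bias $\rho_M$ is multiplied by the $\ell_2$ error of $\hat\beta$, which is much smaller than its $\ell_1$ error. The theorem does not require $\hat\Theta_G$ to be consistent for the rows of $\Sigma^{-1}$.

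\subsection{Granger causality tests}

The first series adds nothing to the projection through its observations in the current window if and only if $H_0:\beta_G=0$ holds. Consider the Wald statistic
\[
W_T=n\,\check\beta_G^\top\hat\Xi_G^{-1}\check\beta_G .
\]
Under the conditions of the second part of Theorem~\ref{thm:clt}, $W_T\xrightarrow{d}\chi^2_L$ under $H_0$, and $W_T\to\infty$ in probability whenever $\sqrt T|\beta_G|_2\to\infty$.

\section{Minimax detection boundary}\label{sec:minimax}

We now show that the gain in Theorem~\ref{thm:clt} has the right size. Given $T,m,K,p_z,s$, the weights, and the profile $(\rho_M)$, let $\mathcal P$ be the class of laws that satisfy Assumptions~\ref{as:data}--\ref{as:decouple} and have an $s$-sparse $\beta$. The \emph{detection boundary} $\delta^*$ is the infimum of all $\delta>0$ for which some test $\varphi$ based on $\mathcal Z_1,\dots,\mathcal Z_T$ satisfies
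\[
\sup_{P\in\mathcal P:\,\beta_G=0}\E_P\varphi+\sup_{P\in\mathcal P:\,|\beta_G|_2\geq\delta}\E_P(1-\varphi)\leq\frac1{10}.
\]
Throughout this section, $T$ is large, $\ell^5\leq T$, and $C_0$ exceeds a constant that depends only on $C_w,L,r$. The last requirement ensures that $\mathcal P$ contains the Gaussian laws used in the proofs.

\begin{theorem}\label{thm:lower}
Suppose that $p_z\lesssim K$, and put $D=\min\{p,s^2,sT\}$.

(i) For every $M\in[m]$, with $N=mT/M$,
\[
\delta^*\gtrsim\frac1{\sqrt T}+\min\bigg\{\rho_{M-1}\sqrt{\frac{s\wedge T}{T}},\ \sqrt{\frac{D}{TN}}\bigg\}.
\]

(ii) If $p\geq s^{2+\iota}$ for a fixed $\iota>0$, then
\[
\delta^*\asymp\frac1{\sqrt T}+\varepsilon\min_{0\leq M\leq m}\bigg(\rho_M+\sqrt{\frac{Ms\ell}{mT}}\bigg).
\]
\end{theorem}

For example, let $s\ell\leq T$ and $p\geq s^{2+\iota}$. If $\rho_1=0$, so that the predictors are serially uncorrelated, the rate is $T^{-1/2}+s\ell/(T\sqrt m)$. If $\rho_M=M^{-\varsigma}$ for $1\leq M<m$, it is
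\[
\frac1{\sqrt T}+\min\bigg\{\frac{s\ell}{T},\ \sqrt{\frac{s\ell}{T}}\Big(\frac{s\ell}{mT}\Big)^{\varsigma/(2\varsigma+1)}\bigg\},
\]
and the two terms in the minimum of part (ii) are balanced at $M\asymp m\wedge(mT/(s\ell))^{1/(2\varsigma+1)}$.

Part (i) places no restriction on $p$ relative to $s$. It yields the threshold \eqref{eq:frontier} in all polynomial regimes.

\begin{theorem}\label{thm:phase}
Let $p\asymp T^\pi$, $s\asymp T^\sigma$, and $m\asymp T^\mu$ with fixed $\pi\geq\sigma\geq0$ and $\mu\geq0$, and let $p_z\lesssim K\wedge T/\ell^3$. For $1\leq M<m$, let either $\rho_M=M^{-\varsigma}$ with fixed $\varsigma>0$, or $\rho_M=e^{-cM}$ with fixed $c>0$, in which case we set $\varsigma=\infty$. Put
\[
d_*=\min\{\pi,2\sigma,\sigma+1\},\qquad n_*=1+\Big(\mu-\frac{\sigma\wedge1}{2\varsigma}\Big)_+ .
\]
If $d_*<n_*$, then $\delta^*\asymp T^{-1/2}$, and one of the two versions of $\check\beta_G$ attains this rate. If $d_*>n_*$, then $\delta^*\gtrsim T^{-1/2+c'}$ for some $c'>0$.
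\end{theorem}

The threshold has a simple reading. Autocovariances must be estimated up to the lag $M$ at which their tail sum falls below $(s\wedge T)^{-1/2}$, but never beyond lag $m$. The predictors are then worth $mT/M$ observations, and this number must exceed $\min\{p,s^2,sT\}$.

Our last result shows that both the disaggregated data and the timing of the controls are essential.

\begin{proposition}\label{prop:negative}
Suppose that $p_z\lesssim K$. For every $m$ and every profile, the detection boundary is $\gtrsim\min\{s,\sqrt p,T\}/T$ in each of the following cases: (i) the test may depend only on $(y_t,x_t)_{t\in[T]}$; (ii) the test may use all the data, but $p_z\geq1$ and Assumption~\ref{as:memory}~(ii) is dropped from the definition of $\mathcal P$.
\end{proposition}

In both cases root-$T$ detection fails once $(p\wedge s^2)/T\to\infty$. Case (i) covers the debiased sparse-group LASSO with any tuning. The laws used to prove it are Gaussian and independent across periods, and $y_t$ depends on the predictors only through $x_t$. Thus the disaggregated data can change the minimax rate even when they do not enter the conditional law of the target.

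\section{Conclusion}\label{sec:conclusion}

High-frequency observations carry information about the confounding between predictors that is lost in MIDAS aggregation. For well-conditioned mixing designs with predetermined controls, we have determined how far this information relaxes the sparsity and dimension requirements of Granger causality tests, and we have given tests that attain the gain.

Several questions remain open. Theorem~\ref{thm:phase} does not cover the boundary $d_*=n_*$, and above the threshold we obtain the exact rate only for $p\geq s^{2+\iota}$. Our tuning uses $C_0$, the choice of $M$ uses bounds on the sparsity and the memory, and the sample splitting is not designed for efficient constants. The finite-sample performance of the test has not been studied here.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\LARGE\bf APPENDIX}\end{center}

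\section{Proofs}

The auxiliary lemmas are stated and proved in Appendix~\ref{app:aux}. We begin with a coupling that is used for all upper bounds. Let $\xi$ take values in a Polish space with a bounded metric, and let $U$ be uniform on $(0,1)$ and independent of $\mathcal M\vee\sigma(\xi)$. By \cite{weak}, Lemma 5.3, there is an $\mathcal M\vee\sigma(\xi,U)$-measurable copy $\xi^*$ of $\xi$ that is independent of $\mathcal M$ and whose expected distance to $\xi$ is $\tau(\mathcal M,\xi)$.

List the retained blocks and the test block in time order. There are $2JB+1\lesssim\ell^2$ of them. The gaps between them are $\gtrsim T/\ell^3$, and so exceed $k_T$ for large $T$. Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data. Let $\mathcal G_i$ be generated by $U_1,\dots,U_i$ and the data up to the end of block $i$, with $\mathcal G_0$ trivial. The cited lemma gives a copy $(S_t^*)$ of the variables $(S_t)$ in block $i$ that is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Let $\mathcal C$ be the event that $|S_t-S_t^*|_\infty<(pmT)^{-2}$ in all listed blocks. By Markov's inequality, $\Pr(\mathcal C^c)\lesssim\ell^2\bar\tau\to0$.

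The entries of $Q_t$ and of $x_t(y_t,x_t^\top)$ are linear functions of $S_t$ whose coefficients have $\ell_1$ norm at most $m$. We define their starred versions by the same functions of $S_t^*$. On $\mathcal C$,
\begin{equation}\label{eq:coupling}
\|Q_t-Q_t^*\|\vee\big\|x_t(y_t,x_t^\top)-[x_t(y_t,x_t^\top)]^*\big\|\leq\frac{2}{mT^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\Delta=\hat\beta-\beta$ and $\mathcal G=\mathcal G_{2JB}$. Both $\hat\beta$ and $\hat\Theta_G$ are $\mathcal G$-measurable, and their Euclidean norms are $O_P(1)$ by Lemmas~\ref{lem:initial} and \ref{lem:neumann}. Let $V_t^*$ be $V_t$ computed from the starred test block, with the same $\hat\beta$ and $\hat\Theta_G$. By \eqref{eq:coupling}, $\max_t|V_t-V_t^*|_2=O_P(T^{-2})$. Also, $\E[V_t^*|\mathcal G]=-\hat\Theta_G\Sigma\Delta$. Hence, for $j\in G$,
\[
\check\beta_j-\beta_j=\frac1n\sum_{t\in\mathcal T}\big(V_{t,j}^*-\E[V_{t,j}^*|\mathcal G]\big)+\Delta^\top(e_j-H\hat\Theta_j)+\Delta^\top(H-\Sigma)\hat\Theta_j+O_P(T^{-2}).
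\]
Lemma~\ref{lem:initial} gives $|\Delta|_2=O_P(\varepsilon)$ and $|\Delta|_1=O_P(\sqrt s\,\varepsilon)$. By Lemmas~\ref{lem:Q} and \ref{lem:neumann}, the second and third terms add up to $O_P(\delta_T+T^{-1})$. Given $\mathcal G$, any linear combination of the coordinates of $V_t^*$ is distributed as a stretch of a process $(c^\top\zeta_t)(d^\top\zeta_t)$ with $|c|_2|d|_2=O_P(1)$. By Lemma~\ref{lem:scalar}, the first term is $O_P(T^{-1/2})$. This proves the rate.

For the second part, first let $(\Theta,b)$ be a deterministic bounded sequence in place of $(\hat\Theta_G,\hat\beta)$. The matrices $\Theta\Omega(b)\Theta^\top$ are bounded. Along any subsequence where they converge to some $\Xi$, Lemma~\ref{lem:scalar} and the Cram\'er--Wold device show that $n^{-1/2}\sum_t(V_t^*-\E V_t^*)$ converges in law to $N(0,\Xi)$. By polarization, the HAC estimator converges to $\Xi$. Since the sequence $(\Theta,b)$ is arbitrary, these approximations are uniform over bounded sets.

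We may therefore condition on $\mathcal G$. Replacing $V_t^*$ by $V_t$ changes the HAC estimator by $o_P(1)$, by \eqref{eq:seminorm}. Put $\Xi_T=\hat\Theta_G\Omega(\hat\beta)\hat\Theta_G^\top=O_P(1)$, and let $\xi\sim N(0,I_L)$ be independent of $\mathcal G$. As $\sqrt T\delta_T\to0$, the bounded Lipschitz distance between the laws of
\[
\big(\sqrt n(\check\beta_G-\beta_G),\hat\Xi_G\big)\qquad\text{and}\qquad\big(\Xi_T^{1/2}\xi,\Xi_T\big)
\]
tends to zero. It remains to show that the smallest eigenvalue of $\Xi_T$ is bounded away from zero with probability tending to one.

Lemma~\ref{lem:neumann} with $c=e_i$, $i\in G$, shows that the first $L$ columns of $\hat\Theta_GH$ converge to $I_L$. Since $\|H\|\leq2C_0$, the singular values of $\hat\Theta_G$ are at least $(1-o_P(1))/(2C_0)$. This suffices under Assumption~\ref{as:lrv}~(ii). The long-run standard deviation is a seminorm, so Lemma~\ref{lem:scalar} gives
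\[
\big|(c^\top\Omega(\hat\beta)c)^{1/2}-(c^\top\Omega(\beta)c)^{1/2}\big|\lesssim|c|_2|\Delta|_2 .
\]
Under Assumption~\ref{as:lrv}~(i) we have $|\Delta|_2=o_P(1)$, and the conclusion follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a mixture of laws with $|\beta_G|_2\geq\delta$ is within Kullback--Leibler divergence $1/2$ of a mixture of null laws. By Pinsker's inequality, the two errors of any test add up to at least $1/2$, so $\delta^*\geq\delta$. In all constructions below, $(z_t)$ is i.i.d.\ standard normal and independent of the other variables.

Let $(X_i)$ and $(u_t)$ be independent standard normal sequences, and compare $y_t=T^{-1/2}e_1^\top f_t+u_t$ with $y_t=u_t$. The divergence is $1/2$, so $\delta^*\geq T^{-1/2}$. This proves (i) when $D\leq T$. From now on $s\geq T^{3/10}$, which covers the case $D>T$. Put $K'=K-1\asymp p$ and $s'=(\lfloor s/L\rfloor-1)\wedge K'\asymp s$. Fix $M\in[m]$ and write $\rho=\rho_{M-1}$, which we may take to be positive.

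\emph{Step 1: a family of laws in $\mathcal P$.} Let $k\leq s'$, let $v\in\{0,1\}^{K'}$ have $k$ ones, and let $\alpha,\gamma\geq0$ satisfy
\begin{equation}\label{eq:constraints}
k(\alpha^2+\gamma^2)\leq\tfrac12,\qquad k\gamma^2\leq\rho^2 .
\end{equation}
Write $X_i=(Z_i,\tilde X_i^\top)^\top$, so that $Z_i$ is the tested series. Consider the centered Gaussian process in which all $y_t$, $Z_i$, and coordinates of $\tilde X_i$ have unit variance and are uncorrelated, except that
\[
\Cov(\tilde X_i,y_t)=\frac{\alpha v}{\sqrt m}\ \ \text{for $i$ in period $t$},\qquad
\Cov(\tilde X_{i-h},Z_i)=\frac{\gamma v}{M}\ \ \text{for }0\leq h<M .
\]
The cross-covariance operator between $(y,Z)$ and $\tilde X$ has squared norm at most $k(\alpha^2+\gamma^2)$. Hence the process exists, and its covariance operator has spectrum in $[1-2^{-1/2},1+2^{-1/2}]$. The sequence $(\mathcal Z_t)$ is stationary, Gaussian, and $1$-dependent, so Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:decouple} hold. The process $(X_i)$ is stationary with $\sum_h\|\Gamma_h\|\leq3$. Its tail sum $\sum_{|h|\geq M'}\|\Gamma_h\|$ vanishes for $M'\geq M$ and is at most $2\sqrt k\gamma\leq2\rho_{M'}$ for $1\leq M'<M$. The left sides of Assumption~\ref{as:memory}~(ii) and (iii) are zero.

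Let $f_{t,j}\in\R^L$ be the aggregates of the $j$th coordinate of $\tilde X$, let $\beta_{(j)}$ be their coefficients, and let $f_{t,0}$ be the aggregates of $Z$. Then $\E[f_{t,j}y_t]=\alpha v_je_1$ and $\E[f_{t,0}f_{t,j}^\top]=\gamma v_j\Psi$, where
\[
\Psi=\frac1{mM}\sum_{h=0}^{M-1}\sum_{i=h+1}^mw_iw_{i-h}^\top,\qquad\|\Psi\|\leq1,\qquad\Psi_{11}=1-\frac{M-1}{2m}\geq\frac12 .
\]
The coefficients on $z_t$ vanish, and the other normal equations read
\[
\beta_G+\gamma\sum_jv_j\Psi\beta_{(j)}=0,\qquad\beta_{(j)}=v_j(\alpha e_1-\gamma\Psi^\top\beta_G).
\]
Thus $\beta$ has at most $L(k+1)\leq s$ non-zero entries, and the law belongs to $\mathcal P$. Moreover,
\begin{equation}\label{eq:separation}
\beta_G=-k\alpha\gamma(I-k\gamma^2\Psi\Psi^\top)^{-1}\Psi e_1,\qquad|\beta_G|_2\geq k\alpha\gamma/2 .
\end{equation}
The null hypothesis holds if $\alpha=0$ or $\gamma=0$.

\emph{Step 2: reduction to Lemma~\ref{lem:kl}.} Let $\mathbf X$ have rows $\tilde X_i^\top$, $2-M\leq i\leq mT$. Let $W$ be the matrix that sums the rows of each period $t\in[T]$ with weights $m^{-1/2}$. Let $\Phi$ be the matrix that averages rows $i-M+1,\dots,i$ for each $i\in[mT]$. Then $WW^\top=I_T$, $\|\Phi\|\leq1$, and $\|\Phi\|_F^2=N\geq T$. When $v$ is drawn as in Lemma~\ref{lem:kl}, the law of $(\mathbf X,(y_t)_{t\in[T]},(Z_i)_{i\in[mT]})$ is $P(\alpha,\gamma)$. Apart from the independent controls, the sample is a function of this triple.

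\emph{Step 3: proof of (i).} Suppose first that $T<D\leq T^2$. Take
\[
k=s'\wedge T,\qquad R=\lceil11k^2/K'\rceil,\qquad\alpha^2=\frac1{4T},\qquad\gamma^2=\frac{\rho^2}{k}\wedge\frac1{4RN}.
\]
Then $k(\alpha^2+R\gamma^2)\leq1/2$ and \eqref{eq:constraints} holds. Lemma~\ref{lem:kl}~(i) bounds the divergence by $2e/11<1/2$. Since $k^2/R\asymp\min\{p,s^2,T^2\}$, inequality \eqref{eq:separation} gives
\begin{equation}\label{eq:caseA}
\delta^*\gtrsim\min\bigg\{\rho\sqrt{\frac{s\wedge T}T},\ \frac{\min\{\sqrt p,s,T\}}{\sqrt{TN}}\bigg\}.
\end{equation}
This bound did not use $D\leq T^2$, and it proves (i) in that case.

If $D>T^2$, then $s>T$. For a small constant $c\in(0,1)$, take
\[
k=\Big\lfloor c\Big(\frac DT\wedge N\Big)\Big\rfloor,\qquad R=\lceil k/T\rceil,\qquad\alpha^2=\frac1{4(k+T)},\qquad\gamma^2=\frac18\Big(\frac{\rho^2}k\wedge\frac1N\Big).
\]
Then $cT/2\leq k\leq cs\leq s'$ and $k(\alpha^2+2\gamma^2)\leq1/2$, and \eqref{eq:constraints} holds. Since $RT\leq k+T\leq2N$, the exponent in Lemma~\ref{lem:kl}~(ii) is at most $2$. The divergence is therefore at most $2e^2kT/K'\leq2e^2cp/K'$, which is below $1/2$ for small $c$. Finally, $k\alpha\gamma\gtrsim\rho\wedge\sqrt{k/N}\gtrsim\rho\wedge\sqrt{D/(TN)}$, because $\rho\leq1$.

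\emph{Step 4: proof of (ii).} Let $F$ denote the minimum over $M$ in the statement. If a minimizer has $\rho_M\leq1/(4C_0^2)$, then $M\geq1$, and the thresholded estimator has error $O_P(T^{-1/2}+\varepsilon F)$ uniformly over $\mathcal P$. Otherwise $F\gtrsim1$, and $\hat\beta_G$ has error $O_P(\varepsilon F)$ by Lemma~\ref{lem:initial}. Rejecting when the norm of the estimator exceeds a large multiple of its rate proves the upper bound.

For the lower bound, note that $\varepsilon F\leq s\ell/T$, by taking $M=m$. We may thus assume that $s\ell\geq\sqrt T$. Then $p\geq s\geq T^{3/10}$ and $\log p\asymp\ell$. Let $M$ be the smallest element of $[m]$ with $\rho_M\leq\sqrt{Ms\ell/(mT)}$. Evaluating the objective at $M$ and at $M-1$ shows that $F\leq2(\rho\wedge\sqrt{s\ell/N})$, where $\rho=\rho_{M-1}$. Take
\[
k=s',\qquad R=1,\qquad\alpha^2=\frac1{4k}\wedge\frac{c\log p}T,\qquad\gamma^2=\frac{\rho^2}{4k}\wedge\frac{c\log p}N .
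\]
Then \eqref{eq:constraints} holds. By Lemma~\ref{lem:kl}~(i), the divergence is $\lesssim p^{2/(2+\iota)-1+4c}$, which tends to zero for small $c$. Since $k\alpha\gamma\gtrsim\varepsilon(\rho\wedge\sqrt{s\ell/N})\geq\varepsilon F/2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Put $\bar\sigma=\sigma\wedge1$ and let $\iota>0$ be small. Suppose that $d_*<n_*$, and take $M=m\wedge\lceil T^{\bar\sigma/(2\varsigma)+\iota}\rceil$. We have $\varepsilon^2\lesssim\ell T^{\bar\sigma-1}$ and $\rho_m=0$. Hence $\rho_M\to0$ and $\varepsilon\rho_M=o(T^{-1/2})$. Also, $N\gtrsim T^{n_*-\iota}$ and $N\geq T$. If $\pi<n_*$, the linear version in Theorem~\ref{thm:clt} applies, with $\delta_T\lesssim T^{-1/2}$. Otherwise $\sigma+\bar\sigma<n_*$, so
\[
T\varepsilon^2s\ell/N\lesssim\ell^2T^{\sigma+\bar\sigma-n_*+\iota}\to0,
\]
and the thresholded version has $\delta_T=o(T^{-1/2})$. Together with Theorem~\ref{thm:lower}, this gives $\delta^*\asymp T^{-1/2}$.

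Suppose that $d_*>n_*$, so that $\bar\sigma>1/2$. For finite $\varsigma$, take $M=m\wedge\lceil T^{\bar\sigma/(2\varsigma)-\iota}\rceil$. Then $\rho_{M-1}\geq M^{-\varsigma}\gtrsim T^{\iota\varsigma-\bar\sigma/2}$ and $N\lesssim T^{n_*+\iota}$. Theorem~\ref{thm:lower}~(i) gives
\[
\sqrt T\delta^*\gtrsim T^{\iota\varsigma}\wedge T^{(d_*-n_*-\iota)/2}.
\]
For $\varsigma=\infty$, the choice $M=1$ gives $\sqrt T\delta^*\gtrsim T^{\bar\sigma/2}\wedge T^{(d_*-n_*)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:negative}]
The bound $T^{-1/2}$ remains valid, so we may assume that $s\geq\sqrt T$.

(i) Use the laws of Step 1 above with $M=1$, so that $\rho=1$. The test sees $(Z_i)$ only through its $LT$ aggregates. They are obtained by applying a matrix with orthonormal rows, which we now take as $\Phi$. Lemma~\ref{lem:kl} applies with $N=LT$, and the argument for \eqref{eq:caseA} gives the claim.

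(ii) Let $(X_i)$ be i.i.d.\ standard normal, with $(Z_i)$ independent of all of $\tilde X$, $y$, and a further sequence $(\xi_t)$. Let $y_t$ and $\xi_t$ be mutually uncorrelated standard normal sequences, jointly Gaussian with $\tilde X$. For $i$ in period $t$, their covariances with $\tilde X_i$ are $\alpha v/\sqrt m$ and $\gamma v/\sqrt m$, and the other covariances are zero. Set the first control to $z_{t,1}=e_1^\top f_t+\xi_t$, and let the others be independent standard normal. Every condition in the definition of $\mathcal P$ holds as in Step 1, except possibly Assumption~\ref{as:memory}~(ii).

In the projection of $y_t$ on $(f_t,\xi_t)$, the aggregates of $Z$ have coefficient zero and $\xi_t$ has coefficient $-k\alpha\gamma/(1-k\gamma^2)$. Substituting $\xi_t=z_{t,1}-e_1^\top f_t$ gives $\beta_G=k\alpha\gamma(1-k\gamma^2)^{-1}e_1$, and $\beta$ has at most $k+2$ non-zero entries. The triple $(\mathbf X,y,\xi)$ has law $P(\alpha,\gamma)$ with $\Phi=W$. The argument for \eqref{eq:caseA}, with $N=T$, $\rho=1$, and $s'-1$ in place of $s'$, gives the claim.
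\end{proof}

\section{Auxiliary results}\label{app:aux}

The first lemma collects the scalar limit theory. It uses the following special case of \cite{neumann}, Theorem 2.1. Let $(V_t)$ be a row-wise stationary centered array with uniformly bounded moments of some order above two, and let $\Var(n^{-1/2}\sum_{t\leq n}V_t)\to\sigma_V^2$. Suppose that one summable sequence $(\theta_k)$ bounds both $|\Cov(\phi V_t,V_{t+k})|$ and $|\Cov(\phi,V_{t+k}V_{t'})|$, for all $t'\geq t+k$ and all functions $\phi$ of $(V_1,\dots,V_t)$ with $|\phi|\leq1$. Then $n^{-1/2}\sum_{t\leq n}V_t\xrightarrow{d}N(0,\sigma_V^2)$.

\begin{lemma}\label{lem:scalar}
For each $T$, let $(V_t)$ be a real stationary process with $\|V_t\|_{r/2}\lesssim1$ and $\tau_k\lesssim k^{-a}$. Then $\sum_k|\Cov(V_0,V_k)|\lesssim1$. If the long-run variance converges to $\sigma_V^2$, then $n^{-1/2}\sum_{t\leq n}(V_t-\E V_t)\xrightarrow{d}N(0,\sigma_V^2)$ along any $n\to\infty$. The demeaned Newey--West estimator converges in probability to $\sigma_V^2$ if $b_T\to\infty$ and $b_T/n\to0$.
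\end{lemma}

\begin{proof}
We may assume that $\E V_t=0$. Put $\vartheta=(r-4)/(r-2)$, so that $a\vartheta>1$. The conditional mean of $V_{t+k}$ given the past at time $t$ has $L_1$ norm at most $\tau_k$ and bounded $L_{r/2}$ norm. By interpolation, its $L_{r/(r-2)}$ norm is $\lesssim k^{-a\vartheta}$. H\"older's inequality gives $|\Cov(\phi V_t,V_{t+k})|\lesssim k^{-a\vartheta}$. With $\phi=1$, this shows that the autocovariances are uniformly summable, and hence that the variance of the normalized sum converges to $\sigma_V^2$.

Clipping $V_{t+k}$ and $V_{t'}$ at $\pm A$ makes their product $A$-Lipschitz and changes it by $\lesssim A^{2-r/2}$ in $L_1$. Thus $|\Cov(\phi,V_{t+k}V_{t'})|\lesssim Ak^{-a}+A^{2-r/2}$, which is $\lesssim k^{-a\vartheta}$ for $A=k^{2a/(r-2)}$. The central limit theorem follows.

Put $Y_t=b_T^{-1/2}\sum_{i=1}^{b_T}V_{t+i}\mathbf 1\{t+i\in[n]\}$. Without demeaning, the Newey--West estimator equals $\Lambda(V)^2=n^{-1}\sum_{t\in\Z}Y_t^2$. The map $\Lambda$ is a seminorm, and
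\begin{equation}\label{eq:seminorm}
|\Lambda(V)-\Lambda(V')|\leq\sqrt{b_T}\max_t|V_t-V_t'| .
\end{equation}
Demeaning thus changes it by $O_P(\sqrt{b_T/n})$. The incomplete windows, of which there are fewer than $2b_T$, contribute $O_P(b_T/n)$ to $\Lambda(V)^2$. For a complete window, $Y_t\xrightarrow{d}N(0,\sigma_V^2)$ and $\E Y_t^2\to\sigma_V^2$, so $Y_t^2$ is uniformly integrable. It therefore suffices to show that the average of $Y_t^2\wedge A^2$ has vanishing variance for each fixed $A$. This function of $Y_t$ is bounded by $A^2$ and is $2A$-Lipschitz. For any fixed $\epsilon>0$, the covariance of two terms at least $\epsilon n$ apart is $\lesssim A^3\sqrt{b_T}(\epsilon n-b_T)^{-a}\to0$. The remaining pairs contribute at most $2\epsilon A^4+o(1)$. Let $\epsilon\downarrow0$.
\end{proof}

Assumptions~\ref{as:data}--\ref{as:decouple} are in force in the next three lemmas. The first describes the bias and the variance of $Q_t$.

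\begin{lemma}\label{lem:Q}
We have $\|H-\Sigma\|\leq2C_0\rho_M$, and the off-diagonal block of $H$ has norm $\lesssim\sqrt\kappa$. For all $n'\geq1$ and $c,d\in\R^p$,
\[
\Var\Big(\frac1{n'}\sum_{t=1}^{n'}d^\top Q_tc\Big)\lesssim\frac{\kappa|c|_2^2|d|_2^2+|c_z|_2^2|d_z|_2^2}{n'} .
\]
\end{lemma}

\begin{proof}
The upper left block of $\Sigma-H$ is $\sum_{M\leq|h|<m}\Gamma_h\otimes(m^{-1}\sum_iw_iw_{i+h}^\top)$, where $i$ and $i+h$ range over $[m]$. The second factor has norm at most one by the Cauchy--Schwarz inequality. The off-diagonal block is $\E[(f_t-\sqrt\kappa g_t)z_t^\top]$. Both blocks vanish for $M=m$, and otherwise Assumption~\ref{as:memory} gives the first claim. The second follows from Assumption~\ref{as:data}.

The variances of the blocks that involve $z_t$ are bounded by Lemma~\ref{lem:scalar}. For the remaining block, let $|c|_2=|d|_2=1$. Its sum over $t$ consists of $L^2$ bilinear forms $\sum_{i,i'\leq n'm}A_{ii'}(\tilde d^\top X_i)(\tilde c^\top X_{i'})$ with $|\tilde c|_2,|\tilde d|_2\leq1$. Here $|A_{ii'}|\leq C_w^2/m$, and $A$ has at most $2n'mM$ non-zero entries. The variance of such a form is the sum of two covariance pairings and a cumulant term. The covariance and cross-covariance matrices of the two scalar sequences have norm at most $\sum_h\|\Gamma_h\|\leq C_0$. Each pairing is therefore at most $C_0^2\|A\|_F^2\lesssim n'\kappa$. By Assumption~\ref{as:memory}~(iii), the cumulant term is at most $C_0n'm\max A_{ii'}^2\lesssim n'/m\leq n'\kappa$.
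\end{proof}

We now fix $C_1$. Consider one of the medians in \eqref{eq:initial} or \eqref{eq:neumann}, computed on a segment of length $n'$. Condition on the $\sigma$-algebra $\mathcal G_i$ that precedes its first retained block. The current iterate is then fixed, and the $B$ starred block averages are i.i.d. Each block has length $\gtrsim n'/\ell$. By Lemmas~\ref{lem:scalar} and \ref{lem:Q}, each coordinate of an average has standard deviation $\lesssim(1+|\hat\beta^{(k-1)}|_2)\sqrt{\ell/n'}$ in \eqref{eq:initial} and $\lesssim\nu(q_{k-1})\sqrt{\ell/n'}$ in \eqref{eq:neumann}.

By the inequalities of Chebyshev and Hoeffding, the starred median is within two standard deviations of the mean except with probability $e^{-B/8}\leq(pT)^{-2}$. On $\mathcal C$, the actual median differs from the starred one by a smaller order, by \eqref{eq:coupling} and $\nu(c)\geq|c|_2/\sqrt m$. Take a union bound over the $p$ coordinates and the $(L+1)J$ medians. There is then a constant $C_1$ such that, with probability tending to one, for all $k\in[J]$ and $j\in G$,
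\begin{equation}\label{eq:med}
\begin{aligned}
\big|\med_k\big(x_t(y_t-x_t^\top\hat\beta^{(k-1)})\big)-\Sigma(\beta-\hat\beta^{(k-1)})\big|_\infty&\leq\lambda_k,\\
\big|\med_{J+k}(Q_tq_{k-1})-Hq_{k-1}\big|_\infty&\leq\lambda_k' .
\end{aligned}
\end{equation}
We also use an elementary fact. If $|\tilde v-v|_\infty\leq\lambda$, then $\hat v=\soft(\tilde v,2\lambda)$ satisfies, for every $i$,
\begin{equation}\label{eq:soft}
|\hat v_i|\leq(|v_i|-\lambda)_+,\qquad|\hat v_i-v_i|\leq3\lambda .
\end{equation}
Put $\omega=1-1/(4C_0^2)$ and $\bar\omega=1-1/(8C_0^2)$. Then $\|I-\eta\Sigma\|\leq\omega$ and $\omega^J\leq\bar\omega^J\leq1/T$.

\begin{lemma}\label{lem:initial}
With probability tending to one, $|\hat\beta|_2\lesssim1$, $|\hat\beta-\beta|_2\lesssim\varepsilon$, and $|\hat\beta-\beta|_1\lesssim\sqrt s\,\varepsilon$.
\end{lemma}

\begin{proof}
Work on the event \eqref{eq:med}, and put $\Delta_k=\hat\beta^{(k)}-\beta$. Since $\eta\leq1$, step $k$ satisfies \eqref{eq:soft} with $\lambda=\lambda_k$ and
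\[
v=(I-\eta\Sigma)\hat\beta^{(k-1)}+\eta\Sigma\beta=\beta+(I-\eta\Sigma)\Delta_{k-1}.
\]
Hence $|\hat\beta^{(k)}|_2\leq\omega|\hat\beta^{(k-1)}|_2+|\beta|_2$. As $|\beta|_2^2\leq C_0\E y_t^2\lesssim1$, all iterates are bounded, and $\lambda_k\asymp(J+1-k)\sqrt{\ell/T}$. Using the first inequality of \eqref{eq:soft} off the support of $\beta$ and the second on it,
\[
|\Delta_k|_2\leq\omega|\Delta_{k-1}|_2+3\sqrt s\lambda_k .
\]
Iterating gives $|\Delta_{J-1}|_2+|\Delta_J|_2\lesssim T^{-1}+\sqrt{s\ell/T}$. By boundedness, both norms are $\lesssim\varepsilon$. Finally, $(|v_i|-\lambda)_+\leq v_i^2/(4\lambda)$, so
\[
|\Delta_J|_1\leq\sqrt s|\Delta_J|_2+\frac{|\Delta_{J-1}|_2^2}{4\lambda_J}\lesssim\sqrt s\,\varepsilon+\frac{\varepsilon^2}{\sqrt{\ell/T}}\leq2\sqrt s\,\varepsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:neumann}
Let the conditions of the first part of Theorem~\ref{thm:clt} hold, and let $j\in G$. Then $\|H\|\leq2C_0$ and $|\hat\Theta_j|_2=O_P(1)$. For any vector $c$ that is a function of the retained blocks of the first $J$ segments,
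\[
c^\top(e_j-H\hat\Theta_j)=\begin{cases}O_P\big(|c|_1\sqrt{\ell/N}+|c|_2/T\big)&\text{for the thresholded version,}\\[1mm]
O_P\big(|c|_2/\sqrt N+|c|_2/T\big)&\text{for the linear version.}\end{cases}
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Q}, the symmetric matrix $H$ has eigenvalues in $[1/(2C_0),2C_0]$. Hence $\|I-\eta H\|\leq\omega$, and the same bound holds for its diagonal blocks. In both versions, telescoping gives
\begin{equation}\label{eq:telescope}
e_j-H\hat\Theta_j=q_J+\sum_{k=1}^J\big[(I-\eta H)q_{k-1}-q_k\big].
\end{equation}

\emph{Thresholded version.} Work on the event \eqref{eq:med}, and put $A_k=|q_k|_2$ and $A_k'=|(q_k)_z|_2$. By \eqref{eq:soft}, each coordinate of $q_k$ is dominated in absolute value by that of $(I-\eta H)q_{k-1}$. With the bound on the off-diagonal block of $H$, this gives, for a constant $C$,
\begin{equation}\label{eq:recursion}
A_k\leq\bar\omega A_{k-1},\qquad A_k'\leq\bar\omega A_{k-1}'+C\sqrt\kappa A_{k-1}.
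\end{equation}
We have $A_0=1$, and $A_0'=0$ because $j\in G$. Therefore $A_k\leq\bar\omega^k$ and $A_k'\lesssim\sqrt\kappa\,k\bar\omega^k$. It follows that $|\hat\Theta_j|_2\lesssim1$, $|q_J|_2\leq1/T$, and $\lambda_k'\lesssim k^2\bar\omega^k\sqrt{\ell/N}$. By \eqref{eq:soft}, the sum in \eqref{eq:telescope} has $\ell_\infty$ norm at most $3\sum_k\lambda_k'\lesssim\sqrt{\ell/N}$.

\emph{Linear version.} Let $\bar Q_k$ be the average of $Q_t$ over the retained blocks of segment $J+k$, so that $q_k=(I-\eta\bar Q_k)q_{k-1}$. The matrix $E_k=\bar Q_k^*-H$ is centered and independent of the $\sigma$-algebra $\mathcal G_i$ that precedes this segment. Summing the bound of Lemma~\ref{lem:Q} over coordinate vectors $d$, we get, for fixed $q$,
\[
\E|E_kq|_2^2\lesssim\frac{p\kappa+p_z}{n_k}|q|_2^2,\qquad\E|(E_kq)_z|_2^2\lesssim\frac{p_z}{n_k}\nu(q)^2 .
\]
Both ratios are $\lesssim(p/N+p_z/T)\log^2T=o(1)$, uniformly in $k$.

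Let $\mathcal C_k\supset\mathcal C$ be the event that the coupling succeeds through segment $J+k$. Now define $A_k$ and $A_k'$ as the $L_2$ norms of $|q_k|_2\mathbf 1_{\mathcal C_k}$ and $|(q_k)_z|_2\mathbf 1_{\mathcal C_k}$. On $\mathcal C_k$,
\[
q_k=(I-\eta H)q_{k-1}-\eta E_kq_{k-1}-\eta(\bar Q_k-\bar Q_k^*)q_{k-1},\qquad\|\bar Q_k-\bar Q_k^*\|\leq\frac2{mT^2}.
\]
The matrix $E_k$ is independent of $(q_{k-1},\mathbf 1_{\mathcal C_{k-1}},c)$, and $\mathcal C_k\subset\mathcal C_{k-1}$. Since $\omega+o(1)\leq\bar\omega$, Minkowski's inequality yields \eqref{eq:recursion} again for large $T$. Hence $|\hat\Theta_j|_2=O_P(1)$ and $|q_J|_2=O_P(1/T)$.

By homogeneity we may take $|c|_2\leq1$. The $k$th bracket in \eqref{eq:telescope} equals $\eta(\bar Q_k-H)q_{k-1}$, and Lemma~\ref{lem:Q} gives
\[
\big\|c^\top(\bar Q_k-H)q_{k-1}\mathbf 1_{\mathcal C_k}\big\|_2\lesssim\frac{\sqrt\kappa A_{k-1}+A_{k-1}'}{\sqrt{n_k}}+\frac{A_{k-1}}{mT^2}\lesssim\frac{k^2\bar\omega^k}{\sqrt N}.
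\]
Summing over $k$ completes the proof.
\end{proof}

The last lemma is the information bound, and its notation is separate from that of the upper bounds. Let $1\leq k\leq K'$. Form $k$ disjoint subsets of $[K']$ of size $\lfloor K'/k\rfloor$. Let $v\in\{0,1\}^{K'}$ indicate one element of each, chosen independently and uniformly. For a matrix $A$ with $n_0$ columns and $k\|A\|^2\leq1/2$, let $P_A$ be the law of
\[
(\mathbf X,U),\qquad U=A\mathbf Xv+(I-kAA^\top)^{1/2}\xi .
\]
Here the $n_0\times K'$ matrix $\mathbf X$ and the vector $\xi$ have i.i.d.\ standard normal entries and are independent of each other and of $v$. Given $v$, both $\mathbf X$ and $U$ are standard normal, with cross-covariance $v^\top\otimes A$. In particular, deleting coordinates of $U$ amounts to deleting rows of $A$.

\begin{lemma}\label{lem:kl}
Let $W$ and $\Phi$ have $n_0$ columns, with $WW^\top=I_T$, $\|\Phi\|\leq1$, and $\|\Phi\|_F^2\leq N$. Write $P(\alpha,\gamma)=P_A$ when $A$ stacks $\alpha W$ above $\gamma\Phi$. Let $R\geq1$ be an integer.

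(i) If $k(\alpha^2+R\gamma^2)\leq1/2$, then
\[
\KL\big(P(\alpha,\gamma)\,\|\,P(\alpha,0)\big)\leq\frac{2k^2}{RK'}\exp\big(2T\alpha^2+2RN\gamma^2\big).
\]

(ii) If $k(\alpha^2+2\gamma^2)\leq1/2$, then
\[
\KL\big(P(\alpha,\gamma)\,\|\,P(0,\gamma)\big)\leq\frac{2k^2}{RK'}\exp\big(2RT(\alpha^2+2\gamma^2)+4N\gamma^2\big).
\]
\end{lemma}

\begin{proof}
We first compare $P_A$ with the standard normal law $P_0$. Given $v$, the covariance matrix is $I+F_v$, where $F_v$ has zero diagonal blocks, off-diagonal block $v^\top\otimes A$, and norm at most $2^{-1/2}$. For two values $v$ and $v'$, a Gaussian integral shows that the $P_0$-expectation of the product of the likelihood ratios is
\[
\det(I-F_vF_{v'})^{-1/2}=\det\big(I-(v^\top v')AA^\top\big)^{-1}\leq\exp\big(2v^\top v'\|A\|_F^2\big).
\]
The last step uses $(1-x)^{-1}\leq e^{2x}$ on $[0,1/2]$. For independent draws, $v^\top v'$ is binomial with mean at most $2k^2/K'$. Since $\KL\leq\log(1+\chi^2)$, the binomial moment generating function gives
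\begin{equation}\label{eq:secondmoment}
\KL(P_A\|P_0)\leq\frac{2k^2}{K'}\exp\big(2\|A\|_F^2\big).
\end{equation}

For random vectors $Y$ and $O$, let $\mathcal K(Y|O)$ be the expected divergence of the conditional law of $Y$ given $O$ from the standard normal law. By convexity, $\mathcal K(Y|O)$ does not decrease when variables are added to $O$. Suppose that the coordinates of $(\mathbf X,U)$ are partitioned into $O,Y^1,\dots,Y^R$. The chain rule gives
\begin{equation}\label{eq:super}
\KL(P_A\|P_0)\geq\sum_{i=1}^R\mathcal K(Y^i|O,Y^1,\dots,Y^{i-1})\geq\sum_{i=1}^R\mathcal K(Y^i|O).
\end{equation}

(i) Write $U=(Y,Z)$ for the blocks that correspond to $\alpha W$ and $\gamma\Phi$. The law of $(\mathbf X,Y)$ does not depend on $\gamma$. For $\gamma=0$, the vector $Z$ is standard normal and independent of $(\mathbf X,Y)$. The divergence in (i) therefore equals $\mathcal K(Z|\mathbf X,Y)$. Let $A$ stack $\alpha W$ above $R$ copies of $\gamma\Phi$, so that $U=(Y,Z^1,\dots,Z^R)$. Then $\|A\|^2\leq\alpha^2+R\gamma^2$ and $\|A\|_F^2\leq T\alpha^2+RN\gamma^2$. Each triple $(\mathbf X,Y,Z^i)$ has law $P(\alpha,\gamma)$. By \eqref{eq:super}, $R\,\mathcal K(Z|\mathbf X,Y)\leq\KL(P_A\|P_0)$, and \eqref{eq:secondmoment} gives the claim.

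(ii) We pass to a more informative experiment. Complete $W$ to an orthogonal matrix with rows $W_\perp$, and put $\mathbf X^1=W\mathbf X$ and $\mathbf X^0=W_\perp\mathbf X$. Let $U=(Y^1,Z^1,Z^0)$ correspond to the blocks $\alpha W$, $\sqrt2\gamma W$, and $\sqrt2\gamma\Phi W_\perp^\top W_\perp$. The matrix $\Pi=(\Phi W^\top,\,I)/\sqrt2$ has norm at most one. With an independent standard normal vector $\xi'$, put
\[
Z=\Pi\begin{pmatrix}Z^1\\Z^0\end{pmatrix}+(I-\Pi\Pi^\top)^{1/2}\xi' .
\]
Comparing covariances given $v$ shows that $(\mathbf X,Y^1,Z)$ has law $P(\alpha,\gamma)$. This transformation does not depend on $\alpha$. By the data processing inequality, the divergence in (ii) is at most $\mathcal K(Y^1|\mathbf X^1,Z^1,\mathbf X^0,Z^0)$.

Given $v$, the blocks $(\mathbf X^1,Y^1,Z^1)$ and $(\mathbf X^0,Z^0)$ are independent. Add copies $(\mathbf X^i,Y^i,Z^i)$, $2\leq i\leq R$, of the first block, independent given $v$. The resulting law is $P_A$ for a block diagonal $A$. It has $R$ blocks that stack $\alpha I_T$ above $\sqrt2\gamma I_T$, and one block $\sqrt2\gamma\Phi W_\perp^\top$. Thus $\|A\|^2\leq\alpha^2+2\gamma^2$ and $\|A\|_F^2\leq RT(\alpha^2+2\gamma^2)+2N\gamma^2$. Apply \eqref{eq:super} with $O$ consisting of all $\mathbf X^i$ and $Z^i$, $0\leq i\leq R$. Each term satisfies
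\[
\mathcal K(Y^i|O)\geq\mathcal K(Y^i|\mathbf X^i,Z^i,\mathbf X^0,Z^0)=\mathcal K(Y^1|\mathbf X^1,Z^1,\mathbf X^0,Z^0),
\]
and \eqref{eq:secondmoment} completes the proof.
\end{proof}

\end{document}
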